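\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Distortion of Multi-Turn and Local Preference Feedback:\\ Do Local Wins Add Up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of the feedback used to align language models is local: users compare two replies in the middle of a conversation, a response with an edit of it, or a model with its predecessor. If all users share one Bradley--Terry model, such comparisons determine the optimal policy. If users differ, the optimal distortion is known to be about $\beta/2$ (for the Bradley--Terry parameter $\beta$), but this guarantee requires comparisons between all pairs of complete outcomes.

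We determine the cost of locality. In $H$-turn conversations with a KL constraint, the minimax distortion of turn-level comparisons is $\Theta(\beta\rho^H)$, where $\rho\in(1,2)$ solves an explicit equation and tends to $2$ as $\beta$ grows. If each user answers their comparison twice, with independent noise, the minimax distortion falls to $\Theta(\beta H)$, and no fixed number of further answers improves this order. For every graph of comparable pairs, we show that a covering linear program gives the single-answer minimax distortion up to a constant factor for fixed $\beta$, and up to the square of a doubly logarithmic factor uniformly in $\beta$. Finally, Bradley--Terry leaderboards have distortion $O(\beta)$ if a fixed share above one half of each model's opponents is drawn at random. Below one half, their distortion can be unbounded.
\end{abstract}

\section{Introduction}

Language models now carry out long interactions, and the feedback that trains them often concerns one small part of an interaction. Dialogue data records which of two replies a user chose at a given turn~\cite{bai}. Process supervision evaluates individual steps~\cite{lightman}. A new model is tested against the one it replaces, and leaderboards choose which models meet~\cite{chiang}. Each practice relies on local judgments adding up to a global one. For a single user who follows the Bradley--Terry model they do, because log-odds are utility differences and these telescope along any path.

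Real users disagree with each other. To measure the resulting loss, G\"olz, Haghtalab, and Yang~\cite{ghy} give each user their own Bradley--Terry model and study \emph{distortion}, the worst-case factor by which a method falls short of the best achievable average utility. They prove that Nash learning from human feedback (NLHF)~\cite{munos} attains the optimal distortion
\[
\kappa=\frac{\beta}{2}\cdot\frac{1+e^{-\beta}}{1-e^{-\beta}},
\]
however many alternatives there are. Their model has a single state, and their proof uses the win-rate of the learned policy against the unknown optimum. Local feedback does not supply this win-rate. They also construct a sequence of alternatives in which each beats its predecessor while average utility tends to zero, and use it to show that reinforcement learning from human feedback (RLHF) can fail when pairs are sampled in a correlated way.

That example raises a question about all methods: \emph{how much average utility can be guaranteed from local comparisons?} And if the answer is very little, \emph{is there an inexpensive way to collect local feedback that does add up?}

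\paragraph{Distortion of local feedback.}
We study these questions in two settings. In the social choice setting, a graph specifies which pairs of alternatives can be compared. In the alignment setting, a policy acts for $H$ turns under a KL constraint, and users compare two actions at the same history. In both, each user sees one pair and answers $d$ times. The case $d=1$ is ordinary preference data. The case $d\ge2$ is the repeated-comparison model of Aiyer and Shao~\cite{aiyer}.

\subsection{Our Results}

Table~\ref{tab:results} summarizes our bounds in the limit of many users. The lower bounds in it apply to every method. The upper bounds come from explicit methods with finite-sample guarantees.

We start by finding the exact rate at which successive wins can erode average utility. One win can cost a factor $\kappa$, which suggests a loss of $\kappa^k$ after $k$ wins. The true worst case lies between $\kappa\rho^{k-2}$ and $\kappa\rho^{k-1}$, for a number $\rho=\rho_\beta<2$ (Corollary~\ref{cor:chain}). In comparison, the sequence of~\cite{ghy} is shown to decay at rate $k^{-1/2}$.

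In the social choice setting, this rate determines what any voting rule can achieve on any graph $G$. With one answer per user, the minimax distortion is essentially a fractional covering number $\Gamma(G)$, in which coverage decays by a factor $\rho$ per edge. It is polynomial in the number of alternatives on every bounded-degree graph, expanders included. With two answers, the distortion is at most linear in the radius of $G$. A second covering number $\Phi(G)$ gives its order on all bipartite graphs.

In the alignment setting, we obtain our main separation. Comparisons of whole conversations permit distortion $\Theta(\beta)$~\cite{ghy}. Turn-level comparisons force distortion $\Theta(\beta\rho^H)$. Repeating each turn-level comparison once brings this down to $\Theta(\beta H)$. The reason is that the agreement between a user's two answers bounds the error of treating win-rates as utilities, and high agreement also certifies that one of the two options has high average utility. Our method solves one reward-maximization problem, with a bonus for this agreement, and returns control to the reference policy at a random turn.

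Section~\ref{sec:ext} treats two existing methods. Turn-by-turn NLHF has distortion $\Theta(\beta\rho^H)$ even with on-policy feedback. For RLHF with correlated pairs, we locate a threshold of $1/2$ on the share of randomly drawn opponents. This addresses the question in~\cite{ghy} of how targeted sampling affects leaderboards. Appendix~\ref{app:related} covers further related work.

\begin{table}[t]
\centering\small
\caption{Minimax distortion by type of feedback.}\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Feedback & Social choice on a graph $G$ & $H$-turn alignment\\
\midrule
All pairs of outcomes~\cite{ghy} & $\le\kappa$ & $\le\kappa$\\
\addlinespace
Local, one answer & $\ge\Gamma(G)/\kappa$ and $\le3\Gamma(G)$ & $\Theta(\beta\rho^H)$\\
 & (Theorems~\ref{thm:up1} and~\ref{thm:low1}) & (Theorems~\ref{thm:turnlow} and~\ref{thm:turnup})\\
\addlinespace
Local, $d\ge2$ answers & $\le2\Phi(G)$; $\Theta_d(\Phi(G))$ if bipartite & $\Theta_d(\beta H)$\\
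 & (Theorems~\ref{thm:up2} and~\ref{thm:low2}) & (Theorems~\ref{thm:turnlow} and~\ref{thm:turnup})\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We use the user model of~\cite{ghy}. A \emph{population} $\cD$ is a distribution over utility vectors $u\in[0,1]^A$, where $A$ is a set of $m\ge 2$ alternatives. The average utility of $x$ is $U(x)=\E_{u\sim\cD}[u(x)]$, and $U$ extends linearly to distributions over $A$. The parameter $\beta\ge1$ is known, and we call $\beta u(x)$ the user's \emph{logit} for $x$. With $\sigma$ the logistic function, let
\[
g(t)=2\sigma(t)-1=\tanh(t/2),\qquad \kappa_h=\frac{h}{2g(h)},\qquad \kappa=\kappa_\beta=\Theta(\beta).
\]
The function $g$ is odd, increasing, $\frac12$-Lipschitz, and concave on $[0,\infty)$. The quantity $\kappa_h$ increases in $h$, tends to $1$ as $h\to0$, and is at most $1+h/2$. Asymptotic notation hides absolute constants unless we indicate otherwise.

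Each of $n$ independent users is shown one pair $(x,y)$, drawn from a distribution $\nu$ whose support is the set of \emph{observable} pairs. The user gives $d$ answers $Y_1,\dots,Y_d\in\{\pm1\}$, where $+1$ favors $x$. Given $u$, the answers are independent with mean $g(\beta(u(x)-u(y)))$. Their joint law is therefore determined by the \emph{moments} $\E[g(\beta(u(x)-u(y)))^j]$ for $j\le d$. We call the first two moments the \emph{margin} and the \emph{intensity}:
\[
M(x,y)=\E[Y_1],\qquad S(x,y)=\E[Y_1Y_2].
\]
We write $\hat M$ and (for $d\ge2$) $\hat S$ for their empirical versions, and $\eta$ for the largest estimation error on an observable pair. If there are $N$ observable pairs, each with probability at least $\nu_{\min}$, then Chernoff and Hoeffding bounds give $\E[\eta]=O\big(\sqrt{\log(2N)/(n\nu_{\min})}\big)$.

A method maps the data to a distribution $\pi$ over alternatives. Its distortion is the supremum, over instances with optimal feasible average utility $\OPT>0$, of $\limsup_{n\to\infty}\OPT/\E[U(\pi)]$.

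\paragraph{Social Choice Setting.}
The observable pairs are the edges of a connected graph $G$ on $A$, with graph distance $\ell(x,y)$. Every distribution over $A$ is feasible. We write $\dist_d(G)$ for the infimum of the distortion over all methods.

\paragraph{Alignment Setting.}
At turn $h=1,\dots,H$, a policy sees the history $s_h$ and takes an action $a_h$. The environment then extends the history to $s_{h+1}$. All sets are finite. The law of $s_1$ and the transitions are known and do not depend on $u$. The alternatives are the transcripts $s_{H+1}$, and we identify a policy with its distribution over transcripts. The feasible set $B_\tau(\piref)$ consists of the policies with $D_{\mathrm{KL}}(\pi\,\|\,\piref)\le\tau$. It is compact and convex.

A user values an unfinished conversation by where it is expected to lead: $u(s)$ and $u(s,a)$ denote the expected utility of the transcript when $\piref$ continues from $s$ or from $(s,a)$. The observable pairs are all pairs $\{(s,a),(s,b)\}$ of distinct actions at a common history. We write $\dist_d(H)$ for the minimax distortion, where the worst case is over populations, environments, $\piref$, and $\tau$.

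In both settings, a homogeneous population permits distortion $1$. Inverting $g$ recovers the utility difference of every observable pair, and these differences determine the utilities of all policies up to a common shift.

\paragraph{Conventions for lower bounds.}
We describe populations by groups with unnormalized masses. Each minimax lower bound uses a finite family of populations $\cD_o$ with the same total mass and the same first $d$ moments on all observable pairs. For each $n$, a method then has the same expected output under every $\cD_o$, even if it chooses pairs adaptively. It suffices to show that every fixed $\pi$ is poor for some $o$, because one such $o$ recurs for infinitely many $n$.

\section{Social Choice on a Comparison Graph}\label{sec:graph}

The linearization lemma of~\cite{ghy} loses a factor $\kappa$ on each edge. This loss occurs when a few users give up a large utility and many users gain a small one. It cannot recur immediately, since utility must first become concentrated again. We account for this with a concave potential. For $z\in(0,1)$ and $t\ge0$, define
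\[
F_z(t)=\max\Big\{\sum_{j\ge1}z^jg(\delta_j)\;:\;\delta_j\ge0,\ \sum_{j\ge1}\delta_j=t\Big\}.
\]
This is the most discounted support that a user can give to successive challengers while their logit climbs from $0$ to $t$. When a logit falls from $h$ to $0$ in one step, the user opposes that step with strength $g(h)$. We choose the discount $q_h$ that balances the two:
\begin{equation}\label{eq:q}
F_{q_h}(h)=g(h).
\end{equation}
Set $\rho_h=1/q_h$, and abbreviate $q=q_\beta$, $\rho=\rho_\beta$, and $F=F_q$. The \emph{potential} of an alternative is $\varphi(x)=\E[F(\beta u(x))]$. The next lemma is proved in Appendix~\ref{app:potential}.

\begin{lemma}[Potential for Margins]\label{lem:potential}
For $h>0$, Equation~\eqref{eq:q} has a unique solution, and $q_h\in(\frac12,1)$. The rate $\rho_h$ is nondecreasing in $h$, and $2-\rho_h=O(e^{-c\sqrt h})$ for an absolute constant $c>0$. The function $F$ is concave, and for all $x,y$,
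\begin{align}
g(\beta)\,U(x)&\le\varphi(x)\le\tfrac{q\beta}{2}\,U(x),\label{eq:sandwich}\\
\varphi(x)&\ge q\,\big(\varphi(y)+M(x,y)\big).\label{eq:step}
\end{align}
\end{lemma}

Since $\beta\ge1$, the lemma implies that $1/(1-q)$ is bounded by an absolute constant.

\subsection{Upper Bounds}

Let $K(0)=1$ and $K(k)=q^{k-1}/\kappa$ for $k\ge1$. By Lemma~\ref{lem:potential}, an alternative joined to the optimum by $k$ ties has at least a $K(k)$ share of its utility. This suggests the covering program
\[
\Gamma(G)=\min\Big\{\sum_x w(x)\;:\;w\ge0,\ \ \sum_x w(x)K(\ell(x,o))\ge1\text{ for all }o\in A\Big\}.
\]
To handle margins other than ties, our rule also computes the unique solution of
\[
V(x)=\max\Big\{0,\ q\max_{y:\,\ell(x,y)=1}\big(\hat M(x,y)+V(y)\big)\Big\},
\]
whose right side is a monotone $q$-contraction in $V$. With probability $2/3$, the rule returns a maximizer $\hat x$ of $V$. Otherwise it samples from $w/\Gamma(G)$, for an optimal cover $w$.

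\begin{theorem}[Upper Bound with One Answer]\label{thm:up1}
For every $G$, we have $\dist_1(G)\le3\Gamma(G)$. With finitely many samples, the rule satisfies $U(\pi)\ge\OPT/(3\Gamma(G))-O(\eta/\beta)$.
\end{theorem}

\begin{proof}
Let $\hat\varphi=\varphi+\eta q/(1-q)$. By~\eqref{eq:step}, $\hat\varphi(x)\ge q(\hat\varphi(y)+\hat M(x,y))$ for adjacent $x,y$. Iterating the contraction from $0$ therefore shows that $V\le\hat\varphi$.

The equation for $V(y)$ gives $q\hat M(x,y)\ge qV(x)-V(y)$ for adjacent $x,y$. Hence
\[
\hat\varphi(x)-qV(x)\ \ge\ q\hat\varphi(y)-V(y)\ \ge\ q\big(\hat\varphi(y)-qV(y)\big)-(1-q^2)V(\hat x).
\]
Thus $\chi=\hat\varphi-qV+(1+q)V(\hat x)$ satisfies $\chi(x)\ge q\chi(y)$ on every edge. Moreover, $\varphi\le\chi\le\hat\varphi+2\hat\varphi(\hat x)$. Following a shortest path from any $x$ to an optimal alternative $o$, we obtain
\[
\hat\varphi(x)+2\hat\varphi(\hat x)\ge q^{\ell(x,o)}\varphi(o).
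\]
For $x\neq o$, \eqref{eq:sandwich} turns this into
\[
U(x)+2U(\hat x)\ge K(\ell(x,o))\,U(o)-\frac{6\eta}{\beta(1-q)},
\]
which holds trivially for $x=o$ too. Average over $x\sim w/\Gamma(G)$ and divide by $3$.
\end{proof}

A second answer reveals the intensity $S$. The intensity limits how misleading a margin can be, and it also gives a lower bound on utility.

\begin{lemma}[Two Uses of Intensity]\label{lem:intensity}
For all $x,y$,
\[
\Big|U(x)-U(y)-\tfrac2\beta M(x,y)\Big|\ \le\ S(x,y)\ \le\ \tfrac\beta2\big(U(x)+U(y)\big).
\]
\end{lemma}

\begin{proof}
For $t\ge0$ we have $0\le t-2g(t)\le t\,g(t)^2$, where the second inequality is equivalent to $t\le\sinh t$. So $\delta=\beta(u(x)-u(y))$ satisfies $|\delta-2g(\delta)|\le\beta g(\delta)^2$. Also, $g(\delta)^2\le|\delta|/2\le\beta(u(x)+u(y))/2$. Take expectations.
\end{proof}

For an integer $R\ge0$, let $N_R$ be the least total mass of a weight function $w\ge0$ that gives mass at least $1$ to every ball of radius $R$. Define
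\[
\Phi(G)=\min_{R\ge0}\,(N_R+\beta R)\ \le\ 1+\beta\cdot\operatorname{radius}(G).
\]

\begin{theorem}[Upper Bound with Two Answers]\label{thm:up2}
For every $G$ and $d\ge2$, we have $\dist_d(G)\le2\Phi(G)$. With finitely many samples, the additive error is $O(\eta/\beta)$.
\end{theorem}

\begin{proof}
Fix $R$ and $w$ attaining $\Phi(G)$. For each center $c$, score every $x$ within distance $R$ by summing $\frac2\beta\hat M$ along a shortest path from $x$ to $c$. Let $x_c$ have the highest score. Give weight $w(c)$ to $x_c$, and weight $\beta R$ to each endpoint of an edge that maximizes $\hat S$. Sample in proportion to these weights, whose total $N_R+2\beta R$ is at most $2\Phi(G)$.

Let $S^\star$ be the largest true intensity of an edge. By Lemma~\ref{lem:intensity}, the score of $x$ is within $R(S^\star+2\eta/\beta)$ of $U(x)-U(c)$. So $U(x_c)\ge\OPT-2RS^\star-4R\eta/\beta$ whenever $c$ is within distance $R$ of a fixed optimum, and such centers have total weight at least $1$. By the second inequality of the lemma, the two endpoints contribute weighted utility at least $2R(S^\star-2\eta)$. As utilities are nonnegative, the total weighted utility is at least $\OPT-8R\eta$. Divide by the total weight.
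\end{proof}

\subsection{Lower Bounds}

A \emph{tied chain} is a population over alternatives $x_0,x_1,\dots$ with $U(x_0)>0$ and $M(x_k,x_{k-1})=0$ for all $k\ge1$. The optimizer in~\eqref{eq:q} yields tied chains that lose utility at the rate allowed by Lemma~\ref{lem:potential}.

\begin{lemma}[Tied Chains]\label{lem:chain}
(a) For every $h\in(0,\beta]$, there is an infinite tied chain with $U(x_k)\le\frac{\kappa_h}{\kappa}\,q_h^{k-1}\,U(x_0)$ for all $k\ge1$.

(b) For every $k\ge2$ and $\eps>0$, there is a tied chain $x_0,\dots,x_k$ with $U(x_k)\le\frac{1+\eps}{\kappa}\,q^{k-2}\,U(x_0)$.
\end{lemma}

\begin{proof}
(a) Let $z=q_h$, and let $(\delta_i)$ attain $F_z(h)=g(h)$. For $j\ge2$, group $j$ has mass $z^j$. Its logit for $x_k$ is $t^j_k=\sum_{i\ge j-k}\delta_i$ if $1\le k<j$, and $0$ otherwise. For $k\ge2$, the step from $x_{k-1}$ to $x_k$ drops group $k$ from $h$ to $0$ and raises group $k+i$ by $\delta_i$. Its margin is
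\[
z^k\Big(\sum_{i\ge1}z^ig(\delta_i)-g(h)\Big)=0.
\]
Let $\gamma_k=\sum_{j\ge2}z^jg(t_k^j)$. For $k\ge1$ the logits depend only on $j-k$, so $\gamma_k=z^{k-1}\gamma_1$. Add a group of mass $\gamma_1/g(\beta)$ with logit $\beta$ for $x_0$ and $0$ elsewhere. This ties the first step and gives $U(x_0)=\gamma_1/g(\beta)$. Since $t\le2\kappa_hg(t)$ on $[0,h]$, we have $\beta U(x_k)\le2\kappa_h\gamma_k$ for $k\geq1$, which is the claim.

(b) Take $h=\beta$, end the chain at $x_k$, and reset all logits for $x_k$ to $0$. For a small $s>0$, add a group of mass $\gamma_{k-1}/g(s)$ with logit $s$ for $x_k$ and $0$ elsewhere. The last step is tied again, and $U(x_k)/U(x_0)=(\kappa_s/\kappa)\,q^{k-2}$. Choose $s$ with $\kappa_s\le1+\eps$.
\end{proof}

Combining part (b) with~\eqref{eq:sandwich} and $k$ applications of~\eqref{eq:step} gives the rate of erosion.

\begin{corollary}\label{cor:chain}
Let $k\ge2$. Over all populations in which each of $x_1,\dots,x_k$ beats or ties its predecessor, the supremum of $U(x_0)/U(x_k)$ lies between $\kappa\rho^{k-2}$ and $\kappa\rho^{k-1}$.
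\end{corollary}

Arranging a tied chain around a hidden vertex shows that Theorem~\ref{thm:up1} is nearly tight on each graph.

\begin{theorem}[Lower Bound with One Answer]\label{thm:low1}
There is an absolute constant $C$ such that every $G$, with $\Gamma=\Gamma(G)$, satisfies
\[
\dist_1(G)\ \ge\ \frac{\Gamma}{\min\big\{\kappa,\ C\log^2\big(2+\min\{\operatorname{diam}(G),\log\Gamma\}\big)\big\}}.
\]
\end{theorem}

\begin{proof}
Take a chain from Lemma~\ref{lem:chain}(a). In the population $\cD_o$, each user values $x$ as they value $x_{\ell(x,o)}$ in the chain. The distances of adjacent vertices from $o$ differ by at most $1$, so every edge has margin $0$ under every $\cD_o$. Given $\pi$, choose $o$ with $\sum_x\pi(x)K(\ell(x,o))\le1/\Gamma$. Such an $o$ exists, since otherwise a multiple of $\pi$ would be a cover of mass less than $\Gamma$. For $h=\beta$ we have $U(x)\le\kappa K(\ell(x,o))U(o)$, and thus $U(\pi)\le\kappa\,U(o)/\Gamma$.

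For the other bound, let $L=\min\{\operatorname{diam}(G),\lceil\log\Gamma/\log\rho_1\rceil\}$ and $h=\min\{\beta,C_0\log^2(L+2)\}$. By Lemma~\ref{lem:potential}, a large absolute constant $C_0$ ensures that $h\ge1$, and that either $h=\beta$ or $q_h\le\frac12(1+\frac1{L+2})$. In both cases $q_h^k\le e\,q^k$ for $k\le L$. A vertex at distance $k\le L$ from $o$ thus has utility at most $e\kappa_hK(k)U(o)$. If more distant vertices exist, their utility is at most $q_1^LU(o)\le U(o)/\Gamma$. Hence $U(\pi)\le(e\kappa_h+1)U(o)/\Gamma$, and $\kappa_h=O(\log^2(L+2))$.
\end{proof}

With repeated answers, the hidden optimum must leave no trace in any of $d$ moments. We arrange this with \emph{masking} users, whose logits lie in $T=\{0,\frac1d,\frac2d,\dots,1\}$ and whose utilities are therefore at most $1/\beta$. Appendix~\ref{app:mask} proves the following lemma.

\begin{lemma}[Masking]\label{lem:mask}
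For every $d\ge2$ there is $c_d\in(0,1]$ with the following property. For every $\beta$, some $T\times T$ matrix $\bE$ has zero row and column sums, has entries of absolute value at most $1/(4|T|)$, and satisfies
\[
\frac1{|T|}\sum_{t,t'\in T}\bE(t,t')\,g(t-t')^j=-c_d\,g(\beta)^j\qquad\text{for }j=1,\dots,d.
\]
\end{lemma}

Let $\bJ$ be the $T\times T$ matrix with all entries $1/|T|$. Adding $\bE$ to a transition matrix preserves uniform marginals, so one group of masking users can hide any number of consecutive steps.

\begin{theorem}[Lower Bound with Repeated Answers]\label{thm:low2}
For every bipartite $G$ and $d\ge2$, we have $\dist_d(G)\ge c_d\,\Phi(G)/4$.
\end{theorem}

\begin{proof}
Let $R\ge1$ be the least integer with $N_R\le\beta R$. Then $\Phi(G)\le2\beta R$. Since $N_{R-1}>\beta(R-1)$, also $\Phi(G)\le2N_{R-1}$.

For each $k=1,\dots,R$, the population $\cD_o$ has a group of mass $c_d$ with utility $\mathbf 1[\ell(x,o)<k]$. It also has masking users of total mass $1$, with logit $t_{\ell(x,o)}$ for $x$. Here $(t_k)$ is a Markov chain on $T$ with $t_0$ uniform. Its first $R$ transitions follow $\bJ+\bE$, and later ones follow $\bJ$.

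As $G$ is bipartite, every edge joins distances $k-1$ and $k$ from $o$ for some $k$. If $k\le R$, group $k$ adds $c_dg(\beta)^j$ to the $j$th moment, and $\bE$ cancels this term. So every edge has the moments of $g(t-t')$ for independent uniform $t,t'\in T$. These depend neither on the orientation of the edge nor on $o$.

Given $\pi$, choose $o$ so that the ball of radius $R-1$ around $o$ has probability at most $1/N_{R-1}$. Then $\OPT\ge c_dR$ and $U(\pi)\le c_dR/N_{R-1}+1/\beta$. Therefore $U(\pi)/\OPT\le(2+2/c_d)/\Phi(G)$.
\end{proof}

\subsection{Discussion}

\paragraph{Implications for Collecting Comparisons.}
In the following examples, $\beta$ and $d\ge2$ are fixed. The lower bounds on $\Gamma$ and $N_R$ follow by summing the covering constraints over all vertices.
\begin{itemize}
\item If each of $m$ model versions is tested only against its predecessor, $G$ is a path. One answer gives distortion $\Theta(m)$, the order achieved by a random guess. Repeated answers give $\Theta(\sqrt m)$.
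\item If responses are described by $k$ binary features and compared one edit at a time, $G$ is a hypercube. One answer gives $\Theta\big((\frac{2}{1+q})^k\big)$. Repeated answers give $\Theta(k)$.
\item If all degrees are at most a constant $\Delta\ge3$, let $\alpha=\log\rho/\log(\Delta-1)$. Splitting the sum at distance $\log_{\Delta-1}m$ gives $\sum_oK(\ell(x,o))=O(m^{1-\alpha})$. So one answer forces distortion $\Omega(m^\alpha)$, and complete trees attain this order. Repeated answers give $O(\log m)$ on every graph of logarithmic radius.
\end{itemize}
Expanders are near-optimal designs for estimating a single Bradley--Terry model~\cite{shah}. By the last example, bounded-degree expanders have polynomial distortion once users differ.

\paragraph{Implications for Absolute Utility.}
The loss in Theorem~\ref{thm:low1} does not rely on all utilities being small. For $h=\beta$, the group that values $x_0$ has mass at least $q^2$, and the other groups have total mass $q^2/(1-q)$. After normalization, $\OPT\ge(1-q)/(2-q)$, which is at least an absolute constant. Every method obtains at most $\kappa/\Gamma(G)$ on some such instance.

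\section{Multi-Turn Alignment with KL Constraint}\label{sec:turn}

We now turn to conversations. If users compare whole transcripts, NLHF has distortion at most $\kappa$ for every horizon, because the guarantee of~\cite[Theorem~7]{ghy} holds for every closed convex feasible set. Any dependence on $H$ below is thus caused by the locality of the feedback.

\subsection{Lower Bounds for All Methods}

\begin{theorem}[Turn-Level Lower Bounds]\label{thm:turnlow}
For all $H\ge2$ and $d\ge2$,
\[
\dist_1(H)\ge\kappa\rho^{H-2}\qquad\text{and}\qquad\dist_d(H)\ge c_d\,\beta H.
\]
Both bounds hold for deterministic environments and reference policies with full support.
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:turn})]
At each turn the policy either stops or picks one of many continuations, and $\piref$ almost always stops. One sequence of $H$ continuations is secretly correct. For $d=1$, each correct action moves one step up a tied chain, so every answer is a fair coin flip. For $d\ge2$, each correct action satisfies one more group of mass $c_d$, and masking users cancel the effect of all $H$ groups on the data. In both cases the method is unlikely to guess even the first action.
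\end{proof}

\subsection{Optimal Methods}

For a policy $\pi$, let $\pi^{(h)}$ follow $\pi$ for $h$ turns and $\piref$ afterwards, so that $\pi^{(0)}=\piref$ and $\pi^{(H)}=\pi$. By the definition of $u$ on unfinished conversations,
\begin{equation}\label{eq:handoff}
U(\pi^{(h)})=\E_\pi[U(s_h,a_h)],\qquad U(\pi^{(h-1)})=\E_\pi[U(s_h)].
\end{equation}
If $\pi$ is feasible, the chain rule for KL divergence shows that each $\pi^{(h)}$ is feasible. By convexity, so is every mixture of these policies.

Write $M(s,a)=\sum_b\piref(b\mid s)\,M((s,a),(s,b))$ for the margin of $a$ against the reference action. Define $S(s,a)$ and the empirical versions in the same way, with value $0$ for $b=a$. Both of our methods compute
\[
\hat\pi\in\operatorname*{argmax}_{\pi\in B_\tau(\piref)}\ \E_\pi\Big[\sum_{h=1}^Hr(s_h,a_h)\Big]
\]
and return a mixture of the policies $\hat\pi^{(h)}$, in proportion to the following weights.
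\begin{itemize}
\item \emph{One answer.} Use $r(s_h,a)=\rho^{H-h}\hat M(s_h,a)$. Give weight $\rho^{H-1}$ to $\piref$ and weight $\rho^{H-h}$ to $\hat\pi^{(h)}$ for $h=1,\dots,H$.
\item \emph{Two answers.} Use $r=\frac2\beta\hat M+\hat S$. Give weight $1$ to $\hat\pi$. For each $h=1,\dots,H$, add weight $\beta$ to both $\hat\pi^{(h-1)}$ and $\hat\pi^{(h)}$.
\end{itemize}

\begin{theorem}[Turn-Level Upper Bounds]\label{thm:turnup}
For every environment, reference policy, and KL budget, the two methods have distortion at most
\[
\Big(1+\frac1{1-q}\Big)\kappa\rho^{H-1}\qquad\text{and}\qquad1+2\beta H,
\]
respectively. With finitely many samples, the additive error of both is $O(\eta/\beta)$. Consequently, $\dist_1(H)=\Theta(\beta\rho^H)$ and $\dist_d(H)=\Theta_d(\beta H)$ for all $H,d\ge2$.
\end{theorem}

\begin{proof}
Let $\pi^\star$ be an optimal feasible policy. Lemmas~\ref{lem:potential} and~\ref{lem:intensity} apply to unfinished conversations, whose utilities also lie in $[0,1]$.

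\emph{One answer.} By~\eqref{eq:step}, $\varphi(s,a)\le\rho\,\varphi(s,b)+M((s,a),(s,b))$. Average over $b\sim\piref(\cdot\mid s)$. Applying Jensen's inequality to the concave function $F$, once for the transition and once for $b$, gives
\[
\E[\varphi(s_{h+1})\mid s_h,a_h]\ \le\ \varphi(s_h,a_h)\ \le\ \rho\,\varphi(s_h)+M(s_h,a_h).
\]
Unrolling this along $\pi^\star$ and using~\eqref{eq:sandwich} at both ends,
\[
g(\beta)\,U(\pi^\star)\le\tfrac\beta2\,\rho^{H-1}U(\piref)+\E_{\pi^\star}\Big[\sum_h\rho^{H-h}M(s_h,a_h)\Big].
\]
By the choice of $\hat\pi$, we may replace $\pi^\star$ by $\hat\pi$ on the right at a cost of $2\eta\sum_h\rho^{H-h}$. Next, $M(s,a)\le\frac\beta2U(s,a)$, because $g(t-t')\le t/2$ for $t,t'\ge0$. With~\eqref{eq:handoff}, we obtain
\[
U(\pi^\star)\le\kappa\Big(\rho^{H-1}U(\piref)+\sum_h\rho^{H-h}\big(U(\hat\pi^{(h)})+4\eta/\beta\big)\Big).
\]
The weights sum to at most $\rho^{H-1}(1+\frac1{1-q})$, which proves the first bound.

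\emph{Two answers.} Averaging Lemma~\ref{lem:intensity} over the reference action gives
\[
-3\eta\ \le\ r(s,a)-\big(U(s,a)-U(s)\big)\ \le\ 2S(s,a)+3\eta\ \le\ \beta\big(U(s,a)+U(s)\big)+3\eta.
\]
By~\eqref{eq:handoff}, the sum $\sum_h\E_\pi[U(s_h,a_h)-U(s_h)]$ telescopes to $U(\pi)-U(\piref)$ for every $\pi$. Apply the lower bound on $r$ along $\pi^\star$ and the upper bound along $\hat\pi$. Since $\hat\pi$ collects at least as much reward as $\pi^\star$,
\[
U(\pi^\star)\le U(\hat\pi)+\beta\sum_{h=1}^H\Big(U(\hat\pi^{(h)})+U(\hat\pi^{(h-1)})\Big)+6H\eta.
\]
Dividing by the total weight $1+2\beta H$ proves the second bound. The final claim follows with Theorem~\ref{thm:turnlow}.
\end{proof}

\section{Extensions of the Model}\label{sec:ext}

\paragraph{On-Policy Feedback.}
So far, users have expected the reference policy to continue the conversation. A natural alternative is to align the last turn first and work backwards, so that users always anticipate the aligned policy. \emph{Turn-by-turn NLHF} does this without a KL constraint. At each history it plays a maximal lottery, that is, a distribution over actions with nonnegative expected margin against every action. The exponential loss remains.

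\begin{proposition}\label{prop:onpolicy}
For $H\ge2$, turn-by-turn NLHF with exact margins has distortion between $\kappa\rho^{H-2}$ and $\kappa\rho^{H-1}$.
\end{proposition}

\paragraph{Correlated Sampling in RLHF and Leaderboards.}
Unconstrained RLHF and Bradley--Terry leaderboards fit one reward per alternative by maximum likelihood and select the highest. Their distortion is at most $2\kappa$ when the members of a pair are drawn independently from one distribution~\cite{alipour}, and it is unbounded for general $\nu$~\cite[Theorem~9]{ghy}. To interpolate, view $\nu$ as a symmetric distribution on ordered pairs, and let $P(x,y)$ be the conditional probability that the opponent of $x$ is $y$. We say that $\nu$ has \emph{exploration rate} $\eps>0$ if some distribution $\mu$ satisfies $P(x,y)\ge\eps\mu(y)$ for all $x,y$. Independent sampling has rate $1$.

\begin{theorem}[Exploration Threshold for RLHF]\label{thm:threshold}
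If $\eps>1/2$, unconstrained RLHF has distortion at most $2\kappa/(2\eps-1)$ under every $\nu$ with exploration rate $\eps$. If $\eps<1/2$, then for every sufficiently large fixed $\beta$ its distortion over such $\nu$ is unbounded. This holds even if $\mu$ is uniform and all alternatives are sampled equally often.
\end{theorem}

Both results are proved in Appendix~\ref{app:ext}. In the instances with unbounded distortion, the uniformly sampled pairs alone would give distortion at most $2\kappa$. Adding the targeted comparisons to the likelihood destroys this guarantee.

\section{Discussion}

When users disagree, the choice of which comparisons to collect can matter more than the choice of how to aggregate them. At the value $\beta=4.6$ considered in~\cite{ghy}, we have $\kappa\approx2.35$, and solving~\eqref{eq:q} numerically gives $\rho\approx1.46$. For $20$ turns, the optimal worst-case guarantee is thus at most $2.35$ from whole conversations, above $2000$ from single turn-level answers, and at most $185$ from repeated ones.

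Our results have three limits that suggest further questions. First, the gain from repetition requires fresh noise in the second answer. A user who recalls and copies the first answer adds no information. The proofs only use Lemma~\ref{lem:intensity}, so it would be useful to find other signals, such as reported ties, that satisfy it up to constants. Second, our lower bounds give each user a single pair, and Theorem~\ref{thm:low2} covers only bipartite graphs. Can answers by the same user at different turns remove the remaining factor $H$? Third, Theorem~\ref{thm:turnlow} fixes the continuation policy that users anticipate. In a deterministic environment, a learner who may prescribe arbitrary continuations can emulate comparisons of whole transcripts. How does distortion fall with the number of continuation policies under which feedback is collected?

\begin{thebibliography}{99}\small
\bibitem{aiyer} S.~Aiyer and H.~Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
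\bibitem{alipour} H.~Alipour and M.~Goyal. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.
\bibitem{afp} I.~Anagnostides, D.~Fotakis, and P.~Patsilinakos. Metric-distortion bounds under limited information. \emph{JAIR}, 2022.
\bibitem{bai} Y.~Bai et al. Training a helpful and harmless assistant with reinforcement learning from human feedback. arXiv:2204.05862, 2022.
\bibitem{brodkey} J.~Brodkey, R.~Tamez, and A.~Roth. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
\bibitem{chiang} W.-L.~Chiang et al. Chatbot Arena: An open platform for evaluating LLMs by human preference. \emph{ICML}, 2024.
\bibitem{dankelmann} P.~Dankelmann, D.~Day, D.~Erwin, S.~Mukwembi, and H.~Swart. Domination with exponential decay. \emph{Discrete Mathematics}, 2009.
\bibitem{ghy} P.~G\"olz, N.~Haghtalab, and K.~Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749v1, 2025.
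\bibitem{han} R.~Han, Y.~Luo, and Y.~Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.
\bibitem{jia} Z.~Jia, A.~Rakhlin, and T.~Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. \emph{ICML}, 2025.
\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kempe} D.~Kempe. An analysis framework for metric voting based on LP duality. \emph{AAAI}, 2020.
\bibitem{lightman} H.~Lightman et al. Let's verify step by step. \emph{ICLR}, 2024.
\bibitem{mckelvey} R.~D.~McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. \emph{Journal of Economic Theory}, 1976.
\bibitem{munos} R.~Munos et al. Nash learning from human feedback. \emph{ICML}, 2024.
\bibitem{pr} A.~D.~Procaccia and J.~S.~Rosenschein. The distortion of cardinal preferences in voting. \emph{Cooperative Information Agents}, 2006.
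\bibitem{ross} S.~Ross and J.~A.~Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
\bibitem{shah} N.~B.~Shah, S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran, and M.~J.~Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. \emph{JMLR}, 2016.
\bibitem{shani} L.~Shani et al. Multi-turn reinforcement learning from preference human feedback. arXiv:2405.14655, 2024.
\bibitem{yangma} Y.~Yang and C.~Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
\bibitem{zhu} B.~Zhu, M.~I.~Jordan, and J.~Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. \emph{ICML}, 2023.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Distortion with Bradley--Terry users.}
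Distortion originates with Procaccia and Rosenschein~\cite{pr}. From~\cite{ghy} we take the user model and two ideas: hiding the optimum behind tied margins, and letting utility decay along a sequence of wins. Alipour and Goyal~\cite{alipour} prove the bound $2\kappa$ for the Borda and Copeland rules. The case $\eps=1$ of Theorem~\ref{thm:threshold} recovers their Borda bound, and their Copeland bound parallels the case $k=2$ of Corollary~\ref{cor:chain}. Brodkey, Tamez, and Roth~\cite{brodkey} attain $\kappa$ simultaneously on overlapping groups of users. These upper bounds concern one decision in which all pairs can be compared.

\paragraph{Repeated comparisons.}
Aiyer and Shao~\cite{aiyer} show that, for fixed $\beta$, resolving a utility gap $\Delta$ takes $\Theta(\log(1/\Delta))$ answers per user. Their methods make the estimation bias small, and their lower bound, like ours, matches moments. With two answers the bias remains. Our methods compensate for it by randomizing toward options whose utility must be high whenever the bias is large.

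\paragraph{Chains and comparison graphs.}
That sequences of majority wins can lead almost anywhere goes back to McKelvey~\cite{mckelvey}. In metric voting, the loss along such a sequence is only linear in its length~\cite{kempe}, which yields guarantees from few comparisons~\cite{afp}. For one Bradley--Terry model, the comparison graph controls the statistical error~\cite{shah,han,yangma}, which vanishes with enough data. The losses we study persist with unlimited data. The program $\Gamma(G)$ is a fractional variant of the porous exponential domination number~\cite{dankelmann}.

\paragraph{Multi-turn feedback.}
Shani et al.~\cite{shani} develop Nash learning from comparisons of whole conversations. Zhu, Jordan, and Jiao~\cite{zhu} study action comparisons based on continuation values, for a single reward function. Also for a single reward function, Jia, Rakhlin, and Xie~\cite{jia} show that the advantage function of any policy is a valid process reward. Theorem~\ref{thm:turnlow} shows what is lost when advantages are seen only through the comparisons of heterogeneous users. The telescoping step in Theorem~\ref{thm:turnup} is the performance difference lemma~\cite{kakade}, and switching policies at a random time is a familiar device in imitation learning~\cite{ross}.

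\section{Potential Lemma for Margins}\label{app:potential}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
\emph{Basic properties.} The set $\{\delta\ge0:\sum_j\delta_j\le t\}$ is compact in the product topology, and the objective is continuous on it because $z<1$. As $g$ is strictly increasing, a maximizer has $\sum_j\delta_j=t$. So the maximum defining $F_z(t)$ is attained. Taking convex combinations of maximizers shows that $F_z$ is concave in $t$. Also $F_z(0)=0$, and $g(\delta)\le\delta/2$ gives $F_z(t)\le zt/2$.

\emph{Existence and uniqueness of $q_h$.} As a function of $z\in(0,1)$, $F_z(h)$ is strictly increasing and convex, hence continuous. One of $\delta_1,\delta_2$ is at most $h/2$, so $F_{1/2}(h)\le\frac34g(h)+\frac14g(h/2)<g(h)$. For $z$ close to $1$, strict concavity of $g$ gives $F_z(h)\ge(z+z^2)g(h/2)>g(h)$. Thus~\eqref{eq:q} has exactly one solution, and it lies in $(\frac12,1)$.

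\emph{Monotonicity.} The function $tg'(t)/g(t)=t/\sinh t$ is decreasing. Hence $g(\theta t)/g(t)$ is nondecreasing in $t>0$ for each $\theta\in[0,1]$. Writing $\delta_j=\theta_jt$, we see that $F_z(t)/g(t)$ is nondecreasing in $t$. It follows that $q_h$ is nonincreasing in $h$, and that
\begin{equation}\label{eq:Fg}
F(t)\le g(t)\qquad\text{for }t\in[0,\beta].
\end{equation}

\emph{Asymptotics.} Let $h\ge1$. Using $k$ equal steps in~\eqref{eq:q} gives $1\ge g(h/k)\,(1-q_h^k)/(\rho_h-1)$. Since $1-g(t)\le2e^{-t}$, this implies $2-\rho_h\le q_1^k+2e^{-h/k}$. Take $k=\lfloor\sqrt h\rfloor$.

\emph{The two inequalities.} Concavity and $F(\beta)=g(\beta)$ give $g(\beta)t/\beta\le F(t)\le qt/2$ on $[0,\beta]$. Taking expectations proves~\eqref{eq:sandwich}. For~\eqref{eq:step}, it suffices to show that
\[
F(b)+g(a-b)\le\rho F(a)\qquad\text{for }a,b\in[0,\beta].
\]
If $a\ge b$, put the step $a-b$ in front of an optimal sequence for $b$. This gives $F(a)\ge q\,g(a-b)+qF(b)$. If $a<b$, use that $F$ is subadditive, being concave with $F(0)=0$. With~\eqref{eq:Fg}, we get $F(b)\le F(a)+F(b-a)\le\rho F(a)+g(b-a)$.
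\end{proof}

\section{Supplemental Materials for Section~\ref{sec:graph}}\label{app:mask}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Consider the linear map that sends a matrix $\bE$ with zero row and column sums to the vector of the $d$ left-hand sides in the lemma. We claim that it is onto $\mathbb R^d$.

Otherwise, there is a nonzero polynomial $p$ of degree at most $d$, with $p(0)=0$, such that the matrix $p(g(t-t'))$ is orthogonal to every such $\bE$. Test it against the matrices $(e_i-e_{i-1})(e_l-e_{l-1})^{\mathsf T}$ for $1\le i,l\le d$, where $e_i$ is the unit vector of $i/d\in T$. This shows that the sequence $p(g(k/d))$, for $-d\le k\le d$, has zero second differences. So $p\circ g$ agrees at $2d+1$ points with an affine function, of slope $c$ say. Since $g'=(1-g^2)/2$, Rolle's theorem shows that the polynomial
\[
\tfrac12\,p'(y)(1-y^2)-c
\]
has at least $2d$ distinct roots. Its degree is at most $d+1<2d$, so it vanishes identically. Setting $y=1$ gives $c=0$. Then $p'=0$ and $p=0$, a contradiction.

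Fix a linear right inverse of the map, which depends only on $d$, and apply it to the vector $(-c_dg(\beta)^j)_{j\le d}$. This vector lies in $[-c_d,c_d]^d$. A sufficiently small $c_d$ therefore gives the required bound on the entries for all $\beta$.
\end{proof}

\section{Supplemental Materials for Section~\ref{sec:turn}}\label{app:turn}

\begin{proof}[Proof of Theorem~\ref{thm:turnlow}]
Fix a large integer $B$. At each turn, the policy either appends a letter from $[B]$ or stops. After a stop, only one dummy action is available at each remaining turn. Transcripts thus correspond to words $v\in[B]^{\le H}$, and we denote them by $x^v$. The reference policy stops with probability $1-\lambda$ and otherwise picks a uniform letter. We first construct the populations for $\lambda=0$, and then pass to $\lambda>0$.

For $\lambda=0$, stopping at $v$ is worth $u(x^v)$ and appending $a$ is worth $u(x^{va})$. The observable pairs are then the pairs of transcripts within a \emph{family}, by which we mean a word of length less than $H$ together with its $B$ children.

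For $o\in[B]^H$, let $p(v)$ be the length of the longest common prefix of $v$ and $o$. The function $p$ is constant on all but $H$ families. In the $h$th exceptional family, the \emph{special} child $o_1\cdots o_h$ has $p=h$, and all other members have $p=h-1$. Given any policy, we will choose $o$ so that the policy starts with $o_1$ with probability at most $1/B$. Its transcript then has $p=0$ with probability at least $1-1/B$.

\paragraph{One answer.}
Take the chain of Lemma~\ref{lem:chain}(b) with $k=H$. In $\cD_o$, each user values $x^v$ as they value $x_{H-p(v)}$ in the chain. All observable margins are $0$. Since $\OPT\ge U(x_0)$, and transcripts with $p=0$ have utility $U(x_H)$,
\begin{equation}\label{eq:low1}
\frac{U(\pi)}{\OPT}\le\frac1B+\frac{1+\eps}{\kappa\rho^{H-2}}.
\end{equation}

\paragraph{Repeated answers.}
For each $h\in[H]$, the population $\cD_o$ has a group of mass $c_d$ with utility $\mathbf 1[p(v)\ge h]$ for $x^v$. This group adds $c_dg(\beta)^j$ to the $j$th moment of the $h$th special child against each other member of the $h$th exceptional family. It affects no other observable pair.

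There are also masking users of total mass $1$, with random logits $t(v)\in T$. Let $\bQ=(\mathbf I+\bJ)/2$ and $\bQ'=\bQ+2\bE$. Both matrices are nonnegative and doubly stochastic. Draw the logit of the empty word uniformly, and process the families from the top down. In the family with parent $v$, first draw a hidden value $c$ from $\bQ(t(v),\cdot)$. Then draw the children's logits independently given $c$. An ordinary child gets $t$ with probability $\bQ(t,c)$, and a special child gets $t$ with probability $\bQ'(t,c)$.

By induction, all logits and hidden values are uniform on $T$. As $\bQ$ is symmetric, the parent has the same conditional law given $c$ as an ordinary child, and all members are independent given $c$. Two members other than the special child therefore have the symmetric joint law $\bQ^2/|T|$. Since $\bE\bJ=0$, the special child and any other member have joint law
\[
\bQ'\bQ/|T|=(\bQ^2+\bE)/|T|.
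\]
By Lemma~\ref{lem:mask}, the term $\bE$ cancels the contribution of group $h$. So all observable pairs have the same first $d$ moments, whatever $o$ is. Before normalization, $\OPT\ge c_dH$, and transcripts with $p=0$ have utility at most $1/\beta$. Hence
\begin{equation}\label{eq:low2}
\frac{U(\pi)}{\OPT}\le\frac1B+\frac1{c_d\beta H}.
\end{equation}

\paragraph{A reference policy with full support.}
This step applies to both constructions. Orient each observable pair arbitrarily. Let $\Psi_\lambda(u)\in\mathbb R^N$ list the values $g(\beta(u(s,a)-u(s,b)))^j$ over all observable pairs and all $j\le d$. It is continuous in $(\lambda,u)$, and $\Psi_\lambda(0)=0$. Normalize each $\cD_o$ to have mass $1$. We have shown that $\E_{\cD_o}[\Psi_0]$ does not depend on $o$.

The coordinates of $\Psi_0$ are linearly independent functions of $u$. Indeed, distinct observable pairs involve distinct pairs $\{x,y\}$ of transcripts. Applying $\partial^2/\partial u(x)\,\partial u(y)$ to a linear relation thus isolates the terms of one pair. It yields $(f\circ g)''=0$ on an interval, where $f$ is the polynomial formed by the coefficients of that pair and $f(0)=0$. The function $f\circ g$ is analytic and bounded on $\mathbb R$, so it is constant, and $f=0$.

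We can therefore choose utility vectors $u^1,\dots,u^N$ whose images under $\Psi_0$ form a basis. For small $\lambda$, their images under $\Psi_\lambda$ also form a basis, and
\[
\E_{\cD_o}[\Psi_\lambda]-\E_{\cD_o}[\Psi_0]=\sum_{i=1}^Nb_i^o(\lambda)\,\Psi_\lambda(u^i),\qquad\text{where }b_i^o(\lambda)\to0\text{ as }\lambda\to0.
\]
Given $\zeta>0$, choose $\lambda>0$ so that $|b_i^o(\lambda)|\le\zeta$ for all $i$ and $o$. For each $i$, add to $\cD_o$ mass $\zeta-b_i^o(\lambda)$ of users with utility $u^i$, and mass $\zeta+b_i^o(\lambda)$ of users with utility $0$. Every population now has mass $1+2N\zeta$ and moment vector $\E_{\cD_o}[\Psi_0]+\zeta\sum_i\Psi_\lambda(u^i)$, which is independent of $o$. The unnormalized utility of each transcript has changed by at most $2N\zeta$.

The reference policy now has full support, so a finite $\tau$ makes every policy feasible. Bounds~\eqref{eq:low1} and~\eqref{eq:low2} hold up to an error that vanishes with $\zeta$. Let $\zeta\to0$, and then $B\to\infty$ and $\eps\to0$.
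\end{proof}

\section{Supplemental Materials for Section~\ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:onpolicy}]
Let $\pi$ be the policy computed, and define $u(s)$, $u(s,a)$, and $\varphi$ with $\pi$ as the continuation policy. For every action $a$, Jensen's inequality,~\eqref{eq:step}, and the maximal-lottery property give
\[
\varphi(s_h)\ \ge\ \sum_b\pi(b\mid s_h)\,\varphi(s_h,b)\ \ge\ q\,\varphi(s_h,a)\ \ge\ q\,\E[\varphi(s_{h+1})\mid s_h,a].
\]
Unrolling along an optimal policy and using~\eqref{eq:sandwich}, we get $\frac{q\beta}2U(\pi)\ge q^Hg(\beta)\OPT$. This is the upper bound.

For the lower bound, take the chain of Lemma~\ref{lem:chain}(b) with $k=H$. Add an arbitrarily small group whose utility strictly increases along the chain, so that each alternative strictly beats its predecessor. At turn $h$, the policy may end the conversation with outcome $x_{H+1-h}$ or continue. Continuing at turn $H$ yields $x_0$. By backward induction, the unique maximal lottery at every turn ends the conversation. The outcome is $x_H$, although $x_0$ is reachable.
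\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The observable pairs form a connected graph, and all win-rates lie in $(0,1)$. The maximum-likelihood rewards, normalized to sum to zero, therefore converge almost surely to the unique normalized maximizer $r$ of the expected log-likelihood. It suffices to study alternatives $\hat x$ that maximize $r$. The first-order conditions are
\begin{equation}\label{eq:foc}
\sum_yP(x,y)\,M(x,y)=\sum_yP(x,y)\,g(r(x)-r(y))\qquad\text{for all }x.
\end{equation}

\paragraph{Upper bound.}
For all $a,b\ge0$,
\begin{equation}\label{eq:two}
g(a-b)\le2g(a)-g(b)\qquad\text{and}\qquad g(a-b)\le a/2-g(b).
\end{equation}
The first inequality follows from monotonicity if $a\ge b$ and from subadditivity if $a<b$. The second holds because $g$ is odd and $\frac12$-Lipschitz.

We treat the reward deficit $s(x)=r(\hat x)-r(x)\ge0$ as the logit of one extra user. Define
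\[
\psi(x)=\E[g(\beta u(x))]+g(s(x)),\qquad Z(x,y)=M(x,y)+g(s(x)-s(y)).
\]
Then $Z$ is antisymmetric, and~\eqref{eq:foc} says that $\sum_yP(x,y)Z(x,y)=0$. The first inequality in~\eqref{eq:two} gives $Z(y,x)\le2\psi(y)-\psi(x)$. Hence, for every $x$,
\[
\psi(x)\le2\sum_yP(x,y)\psi(y)\le2\eps\,\E_\mu[\psi]+2(1-\eps)\max\psi,
\]
and so $(2\eps-1)\max\psi\le2\eps\,\E_\mu[\psi]$. Since $s(\hat x)=0$, the second inequality gives $Z(\hat x,y)\le\frac\beta2U(\hat x)-\psi(y)$. Thus $\eps\,\E_\mu[\psi]\le\sum_yP(\hat x,y)\psi(y)\le\frac\beta2U(\hat x)$. Finally, concavity of $g$ gives $g(\beta)\OPT\le\max\psi$. Together, these yield $\OPT\le2\kappa\,U(\hat x)/(2\eps-1)$.

\paragraph{Lower bound.}
Since $\eps<1/2$, some integer $I$ satisfies $(1-\eps)(I-1)>\eps I$. For every large enough $\beta$, we can then fix $\theta<1$ close enough to $1$ that
\[
b:=\sum_{i=1}^I\theta^i\,g(\beta/I)-g(\beta)\qquad\text{satisfies}\qquad(1-\eps)\,b>\eps I.
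\]
The alternatives form classes $0,\dots,L+1$, where class $k$ consists of $N^k$ copies that every user values equally. All users have utility $0$ for class $L+1$. For $j\ge1$, group $j$ has mass $\theta^j$. Its logit for class $k\le L$ is $\beta(1-\frac{j-k-1}{I})$ if $1\le j-k\le I$, and $0$ otherwise. From class $k$ to class $k+1\le L$, group $k+1$ falls by $\beta$ and the next $I$ groups each rise by $\beta/I$. Before normalization, we thus have, for $k<L$,
\[
M(k+1,k)=\theta^{k+1}b,\qquad M(k,L+1)\le\theta^{k+1}I,\qquad U(k+1)=\theta\,U(k).
\]

Let $\mu$ be uniform, and let $P(x,y)=\eps\mu(y)+(1-\eps)P'(x,y)$ for the following matrix $P'$. For $k<L$, $x$ in class $k$, and $y$ in class $k+1$, set $P'(x,y)=P'(y,x)=(1-1/N)/N^{k+1}$. These entries sum to at most $1-1/N^2$ in each row. Spread the rest of each row uniformly over its own class. Then $P$ is symmetric and stochastic, so $\nu=P/m$ has uniform marginals and exploration rate $\eps$.

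Fix $L$ and let $N\to\infty$. The distribution $\mu$ concentrates on class $L+1$. For $x$ in class $k<L$, the left side of~\eqref{eq:foc} therefore tends to a positive multiple of
\[
\eps M(k,L+1)-(1-\eps)M(k+1,k)\le\theta^{k+1}\big(\eps I-(1-\eps)b\big)<0.
\]
At $\hat x$, the right side of~\eqref{eq:foc} is nonnegative. So for large $N$, the winner lies in class $L$ or $L+1$, and the distortion is at least $U(0)/U(L)=\theta^{-L}$. This is unbounded in $L$.
\end{proof}

\end{document}
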